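# The Price of Decentralized Execution in POMDPs with Belief Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief sharing keeps the local beliefs of networked agents close to the global posterior. We ask what this closeness is worth once the agents act on those beliefs. Let $J$ be the total KL disagreement, and let $D=\min\{S-1,\log|\mathcal A|\}$ for $S$ states and joint action set $\mathcal A$. We construct time-varying policies that use only local beliefs and lose $O((DJ)^{1/4})$ per step against an optimal fusion center. We prove that this order cannot be improved on any network, except the one that reproduces the centralized filter exactly. Time variation is essential: in a two-cell pursuit problem, every stationary policy loses a fixed amount even as the disagreement tends to zero.

## I. INTRODUCTION

In a decentralized partially observable Markov decision process (Dec-POMDP), a team controls a hidden state that its members see through private noisy observations. A fusion center could form the global posterior and act optimally on it. Kayaalp, Ghadieh, and Sayed [1] replace the center by one round of belief exchange per step. They bound the KL risk between each local belief and the posterior, and use this bound to compare two ways of *evaluating* a policy that is executed on local beliefs. They note that execution on the global posterior has a different value function, but do not bound the difference.

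This leaves a basic question. *If the belief disagreement is small, can the team earn nearly as much as the fusion center?*

For a single decision maker the answer is yes, with a loss of the order of the square root of the risk. A team faces an additional obstacle. Two nearly identical beliefs can fall on opposite sides of a decision boundary, and the agents then carry out parts of different plans.

**Contributions.**

- Theorem 1 gives a deterministic, time-varying policy whose loss is of order $(DJ)^{1/4}$. It needs no additional communication. In particular, the loss can be bounded independently of the number of states.
- Theorem 2 gives a matching lower bound in $D$ and $J$ for the belief recursion of [1], on every network other than the uniformly weighted complete graph. On bounded-degree expanders the bounds also match in the number of agents.
- Theorem 3 shows that no bound vanishing with $J$ holds for stationary policies, the class considered in [1].

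Both lower bounds satisfy the modeling conditions of [1].

**Paper Organization.** Sec. II discusses related work, and Sec. III sets up the problem. Sec. IV describes the execution rule, and Sec. V states the results. The proofs are in the Appendix.

## II. OTHER RELATED WORK

The gap between approximate knowledge and common knowledge is classical [3], [4]; see [5] for recent quantitative agreement theorems. The closest results on values are those of Hogeboom-Burr and Yüksel [6]. They show that the value of a static team is continuous in the information structure under total variation. This does not apply here, since the law of the local beliefs is typically singular with respect to the law of $K$ identical posteriors. Their semicontinuity result under weak convergence points in the direction we need, but has no rate. Value-based distances for zero-sum games are developed in [7].

In decentralized control, common-information methods [8], [9] start from data that all agents share exactly. The planning method of [10] communicates until action choices are consistent. Here the communication is fixed to the diffusion filter of [1], [2].

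Our methods are close to those of replicable learning, where two runs on independent samples must return the same output [11], [12], and where lower bounds are tied to isoperimetry [13]. We use correlated sampling [14], [15], analyzed through the Hellinger distance as in [16]. Our bound in terms of $S$ is an adaptation of these ideas.

The bound in terms of $\log|\mathcal A|$ needs more, because optimal action values are nonlinear in the belief. The standard analysis of shared random perturbations [17] gives only $(\log|\mathcal A|)^{1/2}J^{1/4}$. We reach the optimal power by combining iterated average expectations [18], [19] with an entropy-increment argument [20] and the Markov type inequality for Hilbert space [21]. The lower bound borrows the rotation argument of [22].

**Notation.** Logarithms are natural, and $e_x$ is the point mass at $x$. For probability vectors, $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We use the standard inequalities $\|\mu-\nu\|_1\le 2h(\mu,\nu)$ and $h^2(\mu,\nu)\le D_{\rm KL}(\mu\|\nu)$. Symbols introduced in a proof are local to it.

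## III. PRELIMINARIES

### A. Centralized and Local Beliefs

There are $K\ge2$ agents, $S\ge2$ states, and a finite joint action set $\mathcal A=\prod_k\mathcal A_k$ with $|\mathcal A|\ge2$. The transition model is $\mathbb T$, and the expected team reward is $r(s,a)\in[0,1]$. Given the state $s_i$, the observations $\xi_{k,i}\sim L_k(\cdot|s_i)$ are independent. The global posterior obeys

$$\mu_i(s)\propto\eta_i(s)\prod_kL_k(\xi_{k,i}|s),\qquad \eta_{i+1}(s)=\sum_{s'}\mathbb T(s|s',a_i)\mu_i(s').\tag{1}$$

Let $C=[c_{\ell k}]$ be symmetric, doubly stochastic and primitive, with second largest eigenvalue modulus $\lambda_2<1$. For $\beta>0$, the local beliefs of [1] obey

$$\mu_{k,i}(s)\propto\prod_\ell\big[L_\ell(\xi_{\ell,i}|s)^\beta\,\eta_{\ell,i}(s)\big]^{c_{\ell k}},\qquad \eta_{k,i+1}(s)=\sum_{s'}\mathbb T_{k,i}(s|s')\mu_{k,i}(s').\tag{2}$$

The local model $\mathbb T_{k,i}$ uses the actions of the neighbors of $k$. It averages out the other actions under the decision rules of time $i$, evaluated at the belief $e_{s'}$. It equals the true model if actions do not affect the state, or if every agent hears every action. All filters start from the law of $s_0$.

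We call an environment *regular* if:

- each agent's likelihoods have a common support, on which their logarithms are bounded;
- each joint action induces an irreducible, aperiodic chain with Dobrushin coefficient less than one;
- the local transition models are exact.

These are the modeling conditions of [1], with zero transition disagreement.

### B. Loss and Disagreement

A *belief policy* draws $a_{k,i}\sim\pi_{k,i}(\cdot|\mu_{k,i})$ independently across agents, using Borel rules $\pi_{k,i}$. It is *stationary* if the rules do not depend on $i$.

Fix $\gamma\in[0,1)$. Let $Q(\mu,a)$ and $V(\mu)=\max_aQ(\mu,a)$ be the optimal discounted values of the fusion center. Let $a^\star(\mu)$ be the first maximizer in a fixed ordering, and put $g(\mu,a)=V(\mu)-Q(\mu,a)$. The normalized gain from handing control to the center at time $n$ is

$$\Delta_n=(1-\gamma)\,\mathbb E\Big[V(\mu_n)-\sum_{j\ge0}\gamma^jr(s_{n+j},a_{n+j})\Big]=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E\,g(\mu_{n+j},a_{n+j}).\tag{3}$$

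The second equality follows by telescoping the Bellman equation. Define

$$J_i=\sum_k\mathbb E\,D_{\rm KL}(\mu_i\|\mu_{k,i}),\qquad J=\limsup_iJ_i,\qquad\Delta=\limsup_n\Delta_n .$$

The summands of $J_i$ are the risks studied in [1, Theorem 1].

Put $\Lambda=1$ if actions do not affect the state, and $\Lambda=1/(1-\gamma)$ otherwise. Up to a term independent of $a$, each $Q(\cdot,a)$ is a supremum of linear functions with coefficients in $[0,\Lambda]$. Hence

$$0\le g\le\Lambda,\qquad g(\mu,a^\star(\nu))\le\Lambda\|\mu-\nu\|_1\le2\Lambda h(\mu,\nu).\tag{4}$$

In particular, a single agent that chose the whole joint action from its own belief could achieve $\Delta\le 2\Lambda\sqrt J$.

## IV. COORDINATED EXECUTION

Fix a time and drop its index. Let $\mathbb E_k=\mathbb E[\,\cdot\,|\mu_k]$, and let

$$\mathcal P=\frac1K\sum_k\mathbb E_k$$

be the average expectation operator. Recall that $D=\min\{S-1,\log|\mathcal A|\}$.

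**Algorithm 1 (rule of agent $k$).**

1. Form a proposal $p_k$, which is a distribution over *joint* actions.
   - If $D=\log|\mathcal A|$, take $p_k=\mathbb E_k\,\mathcal P^t\,e_{a^\star(\mu)}$.
   - Otherwise, take the law of $a^\star(\hat\nu)$, where $\hat\nu$ is the empirical distribution of $n$ independent draws from $\mu_k$.
2. Scan a list $(b_j,u_j)_{j\ge1}$ in $\mathcal A\times[0,1]$, common to all agents. Select the first $b_j$ with $u_j<p_k(b_j)$.
3. Execute the $k$-th component of the selected action.

The list and the integer $t$ or $n$ are fixed offline for each time, so the rule is a deterministic function of $\mu_k$.

In the first case, the agent estimates what the team thinks that the team thinks, to depth $t$, about the correct action. Going deeper allows the proposals to agree more closely, at some cost in accuracy. The analysis balances these two effects.

## V. MAIN RESULTS

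### A. Achievable Loss

**Theorem 1 (Fourth-root bound).** *In every environment and on every network, there is a deterministic belief policy such that $\mathbb E\,g(\mu_i,a_i)\le7\Lambda(DJ_i)^{1/4}$ for all $i$. Consequently,*

$$\Delta\le7\Lambda\,(DJ)^{1/4}.$$

*Proof.* See Appendix A. ∎

Here $J$ is the disagreement under the constructed policy. It does not depend on the policy when actions do not affect the state. Otherwise, any bound on $J$ that is uniform over policies may be substituted.

The argument does not use the form of (2). It therefore also bounds the value of pooling information in an arbitrary team.

**Corollary 1 (Value of pooling).** *In a one-shot team problem with reward $r(s,a)\in[0,1]$ and arbitrarily dependent private signals $y_1,\dots,y_K$, revealing all signals to all agents raises the optimal expected reward by at most*

$$7\Big(D\sum_kI(s;y_1,\dots,y_K\mid y_k)\Big)^{1/4}.$$

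*Proof.* Apply Lemma 1 of Appendix A with $\gamma=0$, $\mu=\mathbb P(s\in\cdot\,|y_1,\dots,y_K)$ and $\mu_k=\mathbb P(s\in\cdot\,|y_k)$. ∎

### B. Optimality on Every Network

Take $\beta=K$, as in the simulations of [1]. If $C=\frac1K\mathbf 1\mathbf 1^{\mathsf T}$, then (2) coincides with (1) and there is no loss. For any other $C$, choose agents $\ell,k,k'$ and put

$$u_j(t)=K[C^t]_{\ell j}-1,\qquad U=\sum_j\sum_{t\ge1}u_j(t)^2,\qquad W=\sum_{t\ge1}\big(u_k(t)-u_{k'}(t)\big)^2 .$$

The sums converge because $u_j(t)$ decays geometrically. Let $\chi$ be the largest value of $W/U$ over choices with $U>0$.

**Theorem 2 (Matching lower bound).** *Let $\beta=K$ and $C\ne\frac1K\mathbf 1\mathbf 1^{\mathsf T}$. There is $\varepsilon_C>0$ with the following property. For every even $N\ge2$ and every $0<\varepsilon\le\varepsilon_C/N$, there is a regular environment with $N+1$ states, $N\log2\le D\le N$, and action-independent transitions, in which $J\le\varepsilon$ and*

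$$\Delta\ge10^{-3}(\chi N\varepsilon)^{1/4}\ge10^{-3}(\chi DJ)^{1/4}$$

*for every belief policy and every $\gamma$. Moreover, $\chi\ge2/(K-1)$. If some row of $C$ has only $d<K$ positive entries, then also $\chi\ge(1-\lambda_2^2)/d$.*

*Proof.* See Appendix B. ∎

Thus the exponent $1/4$ is already optimal with three states. For networks with bounded degree and a uniform spectral gap, the two theorems differ by a factor independent of $K$, $D$ and $J$. Taking $N$ of order $1/\varepsilon$ shows that the loss can stay constant while $J\to0$, so no vanishing bound in terms of the KL risk alone exists.

### C. Failure of Stationary Policies

Consider a two-cell analogue of the pursuit experiment in [1]. Two agents each aim at a cell $a_k\in\{\pm1\}$. The team earns 1 if both aim at the target's cell $s\in\{\pm1\}$, and 0 otherwise. The target starts uniformly and slowly evades the average aim $\bar a=(a_1+a_2)/2$:

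$$\mathbb E[s_{i+1}|s_i,a_i]=(1-\sigma)s_i-\sigma\bar a_i/2 .$$

Agent $k$ observes $\xi_{k,i}=\sigma s_i/16+\nu_{k,i}$, with independent standard Gaussian noises. A reading with $|\xi_{k,i}|>1/\sigma$ is replaced by an erasure symbol. Both agents hear both actions, and they use

$$\beta=2,\qquad C=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

This environment is regular.

**Theorem 3 (A clock is necessary).** *There are absolute constants $c_0,c_1>0$ such that, for all sufficiently small $\sigma$:*

1. *every belief policy has $J\le c_1\sqrt\sigma$;*
2. *centralized execution of the maximum a-posteriori rule earns at least $1/2$ per step in expectation, and jointly alternating between the cells earns at least $1/2-\sigma/4$;*
3. *every stationary belief policy has long-run average expected reward at most $1/2-c_0$, and $\Delta\ge c_0$ for every $\gamma$.*

*Proof.* See Appendix C. ∎

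The policy of Theorem 1 places its decision boundaries where the current beliefs are unlikely to be. If the boundaries never move, an evading target drives the beliefs onto them.

## VI. CONCLUDING REMARKS

The worst-case price of acting on shared beliefs is of order $(DJ)^{1/4}$ when the agents have a clock. Without one, it need not vanish with $J$.

The results have three limitations. First, Theorem 1 uses the optimal centralized policy and the joint law of the beliefs, and makes no claim of computational efficiency. Second, we have not shown that the factor $1/(1-\gamma)$ is necessary for controlled transitions. Third, the lower bounds concern agents that act on their current belief, and do not cover additional memory or messages.

## APPENDIX

### A. Proof of Theorem 1

**Lemma 1 (One decision).** *Let $\mu,\mu_1,\dots,\mu_K$ be random beliefs with any joint law, and put $J_0=\sum_k\mathbb E D_{\rm KL}(\mu\|\mu_k)$. There are Borel rules $f_k$ with values in $\mathcal A_k$ such that*

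$$\mathbb E\,g\big(\mu,(f_k(\mu_k))_k\big)\le7\Lambda(DJ_0)^{1/4}.$$

The joint law of the beliefs at time $i$ depends only on the rules used before $i$. We can therefore choose the rules by Lemma 1 successively for $i=0,1,\dots$. Together with (3), this proves Theorem 1.

*Proof of Lemma 1.* If $J_0=0$, use the components of $a^\star$. If $J_0>D$, the bound exceeds $\Lambda$, because $D\ge\log2$. So assume $0<J_0\le D$.

**Step 1: from proposals to actions.** Let $p_0,\dots,p_K$ be distributions on $\mathcal A$ that are functions of the beliefs, with $p_k$ depending only on $\mu_k$ for $k\ge1$. We claim that some rules have expected loss at most

$$\mathbb E\sum_ap_0(a)g(\mu,a)+\Lambda\Big(8\sum_{k\ge1}\mathbb E\,h^2(p_0,p_k)\Big)^{1/2}.\tag{5}$$

Draw the list of Algorithm 1 i.i.d. uniformly, independently of the beliefs. Almost surely the selection is defined for every distribution $p$. For each fixed $p$, the selected action has law $p$.

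Let $M(a)$ and $m(a)$ be the largest and smallest of $p_0(a),\dots,p_K(a)$. The first entry accepted by any of these distributions is accepted by all with probability $\sum_am(a)/\sum_aM(a)$. Now

$$M-m\le2\sqrt M(\sqrt M-\sqrt m),\qquad(\sqrt M-\sqrt m)^2\le2\sum_{k\ge1}(\sqrt{p_k}-\sqrt{p_0})^2 .$$

By Cauchy–Schwarz and $\sum_aM(a)\ge1$, the selections fail to coincide with probability at most $(8\sum_kh^2(p_0,p_k))^{1/2}$. When they coincide, the team executes the action selected by $p_0$. Thus (5) bounds the loss averaged over lists, and some fixed list does at least as well.

**Step 2: the case $D=\log|\mathcal A|$.** Put $q_t=\mathcal P^te_{a^\star(\mu)}$, and let $H$ be Shannon entropy. Since $q_{t+1}$ is the average of the distributions $\mathbb E_kq_t$,

$$\sum_k\mathbb E D_{\rm KL}(\mathbb E_kq_t\|q_{t+1})=K\,\mathbb EH(q_{t+1})-\sum_k\mathbb EH(\mathbb E_kq_t)\le K\big(\mathbb EH(q_{t+1})-\mathbb EH(q_t)\big).$$

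The inequality follows from concavity of $H$. Entropies lie in $[0,D]$, so for every $n\ge1$ there is a $t<n$ for which the right side is at most $KD/n$. Take $p_k=\mathbb E_kq_t$ and $p_0=q_{t+1}$. The second term of (5) is then at most $\Lambda\sqrt{8KD/n}$.

To bound the first term, define a Markov chain on tuples $\omega=(\mu,\mu_1,\dots,\mu_K)$. In one step, choose $k$ uniformly and redraw the tuple from its conditional law given $\mu_k$. Started from the given joint law, this chain is stationary and has transition operator $\mathcal P$. Hence $p_0(\omega_0)$ is the conditional law of $a^\star(\mu(\omega_{t+1}))$ given $\omega_0$.

Let $F=\sqrt\mu$. By (4), the first term of (5) is at most $2\Lambda\,\mathbb E\|F(\omega_0)-F(\omega_{t+1})\|$. As an average of orthogonal projections in $L^2$, the operator $\mathcal P$ is self-adjoint with spectrum in $[0,1]$. On this interval $1-x^{t+1}\le n(1-x)$, so

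$$\begin{aligned}\mathbb E\|F(\omega_0)-F(\omega_{t+1})\|^2&=2\langle F,(I-\mathcal P^{t+1})F\rangle\le2n\langle F,(I-\mathcal P)F\rangle\\&=\frac{2n}K\sum_k\mathbb E\|F-\mathbb E_kF\|^2\le\frac{2n}K\sum_k\mathbb E\,h^2(\mu,\mu_k)\le\frac{2nJ_0}K .\end{aligned}$$

Here we used that $\mathbb E_kF$ is the best approximation of $F$ by a function of $\mu_k$.

Thus (5) is at most $\Lambda(\sqrt{8nJ_0/K}+\sqrt{8KD/n})$. The choice $n=\lceil K\sqrt{D/J_0}\rceil\le2K\sqrt{D/J_0}$ gives the claim with constant $4+2\sqrt2<7$.

**Step 3: the case $D=S-1$.** Use the sampling proposals, and define $p_0$ in the same way from $\mu$. For $n$ draws from a fixed $\mu$,

$$\mathbb E\|\hat\nu-\mu\|_1\le\sum_s\sqrt{\mu(s)(1-\mu(s))/n}\le\sqrt{D/n}.$$

Data processing gives $h^2(p_0,p_k)\le nD_{\rm KL}(\mu\|\mu_k)$. Hence (5) is at most $\Lambda(\sqrt{D/n}+\sqrt{8nJ_0})$. The choice $n=\lceil\sqrt{D/J_0}\rceil$ gives the constant 5. ∎

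### B. Proof of Theorem 2

**Step 0: the network constant.** Since $\sum_ju_j(t)=0$, the values of $W$ over all unordered pairs sum to $KU$. This gives $\chi\ge2/(K-1)$.

Suppose that row $\ell$ has $d<K$ positive entries, the largest being $c\ge1/d$. Pairing that entry with a zero entry gives $W\ge K^2c^2$. Also,

$$U\le\frac{K^2\sum_jc_{\ell j}^2}{1-\lambda_2^2}\le\frac{K^2c}{1-\lambda_2^2}.$$

Hence $\chi\ge(1-\lambda_2^2)/d$.

Now fix a choice attaining $\chi$, and label the pair as agents 1 and 2. Since $W>0$, columns 1 and 2 of $C$ are distinct probability vectors, and so are linearly independent. Put

$$\sigma=\sqrt{\varepsilon/U},\qquad n_0=\frac{\sqrt{WN}}{256\,\sigma},\qquad q=1/n_0 .$$

As $N\varepsilon\to0$, we have $n_0\to\infty$ uniformly in $N$.

**Step 1: the environment.** The states are the cells $1,\dots,N$ and a reset state $*$. Every state moves to $*$ with probability $q$. Otherwise a cell stays in place, while $*$ moves to a uniform cell. The initial law is $\mathbb T(\cdot|*)$. This chain is irreducible and aperiodic, with Dobrushin coefficient at most $1-q$.

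Agents 1 and 2 each choose a set of $N/2$ cells, and the other agents have a single action. The reward is $\mathbf 1\{a_1=a_2\ni s\}$. Since $\binom N{N/2}\ge2^{N/2}$, we have $N\log2\le D\le N$.

Let $R$ be large. There are two kinds of readings, with independent standard Gaussian noises.

- Every agent $k$ reads a flag $\pm R+\nu_{k,i}$, with the plus sign exactly when $s_i=*$. It is erased if its modulus exceeds $2R$.
- Agent $\ell$ also reads $v_i=\sigma e_c+w_i\in\mathbb R^N$. Here $c=s_i$ if $s_i$ is a cell, and $c$ is an independent uniform cell otherwise. This reading is erased if $\|v_i\|_\infty>R$.

By symmetry, erasures have the same probability in every state. An unerased flag $\zeta$ has log-likelihood ratio $2R\zeta$ in favor of $*$. An unerased $v$ has likelihood proportional to $e^{\sigma v(s)}$ in cell $s$, and to the average of these numbers in state $*$. The environment is regular for every finite $R$.

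Let the age $\tau_i$ be the time since the last visit to $*$, with $s_{-1}=*$. Then $\mathbb P(\tau_i=n)=q(1-q)^n$ for $n\le i$. We study the joint limit $R,i\to\infty$, with $N$ and $\varepsilon$ fixed.

**Step 2: limiting beliefs.** Condition on $\tau_i=n\ge1$ and on the current cell. The belief $\mu_{k,i}$ is determined by

$$x_k=\Big(\log\frac{\mu_{k,i}(s)}{\mu_{k,i}(N)}\Big)_{s<N},\qquad y_k=R+\frac1{2KR}\log\frac{\mu_{k,i}(*)}{\mu_{k,i}(N)} .$$

We claim that

$$x_k(s)\to\sigma\sum_{t=1}^n(1+u_k(t))\big(v_{i+1-t}(s)-v_{i+1-t}(N)\big),\qquad y_k\to\sum_jc_{jk}\nu_{j,i}.\tag{6}$$

The convergence is uniform over the history before time $i-n$ and over bounded sets of the later noises. It also holds for the first derivatives with respect to $w_{i-n+1},\dots,w_i$ and $\nu_{1,i},\dots,\nu_{K,i}$.

To prove this, note that on such a bounded set nothing is erased when $R$ is large. Every predicted belief gives $*$ mass exactly $q$. At time $i-n$, the pooled flags favor $*$ by a factor $e^{2KR^2+O(R)}$. All beliefs therefore tend to $e_*$, and the next predictions tend to $\mathbb T(\cdot|*)$.

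At each later time $j\le i$, induction gives, for every cell $s$,

$$\log\frac{\mu_{k,j}(*)}{\mu_{k,j}(s)}=-2KR^2+2KR\sum_mc_{mk}\nu_{m,j}+O(1).$$

The last term is bounded together with the stated derivatives. This proves the limit of $y_k$. Moreover,

$$\log\eta_{k,j+1}(s)=\log(1-q)+\log\mu_{k,j}(s)+\log\Big(1+\frac{\mu_{k,j}(*)}{N\mu_{k,j}(s)}\Big).$$

The last term and its derivatives tend to zero. The log-ratios between cells thus follow linear consensus in the limit, which continues the induction. The reading $v_{i+1-t}$ receives weight $K[C^t]_{\ell k}=1+u_k(t)$. This proves (6).

The same argument shows that $\mu_i$ tends to

$$\bar\mu(s)\propto\exp\Big(\sigma\sum_{t=1}^nv_{i+1-t}(s)\Big),$$

the posterior of the cell given the $n$ unerased readings. At age zero, all beliefs tend to $e_*$.

**Step 3: disagreement.** The risk of agent $k$ equals $\mathbb E\log[\mu_i(s_i)/\mu_{k,i}(s_i)]$. We first justify passing to the limit. A geometric average of probability vectors has mass at most one, so

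$$-\log\mu_{k,j}(s_j)\le\max_m\big(-\log\eta_{m,j}(s_j)\big)+K\max_{m,s}\log\frac{L_m(\xi_{m,j}|s)}{L_m(\xi_{m,j}|s_j)} .$$

The last maximum is at most $\max_m\nu_{m,j}^2/2+2\sigma(\sigma+\|w_j\|_\infty)$, because $2R|\nu|-2R^2\le\nu^2/2$. Also, $\eta_{m,j}(s_j)=q$ at a reset, and otherwise $\eta_{m,j}(s_j)\ge(1-q)\mu_{m,j-1}(s_{j-1})/N$, with $\mu_{m,-1}=e_*$.

Thus $-\log\mu_{k,i}(s_i)$ is bounded by a sum of $\tau_i+1$ i.i.d. square-integrable terms, which are independent of $\tau_i$ and do not involve $R$. The positive parts of $\log[\mu_i(s_i)/\mu_{k,i}(s_i)]$ are therefore uniformly integrable.

At age $n$, the limiting local belief is proportional to $\bar\mu e^\psi$, where $\psi=\sigma\sum_{t\le n}u_k(t)v_{i+1-t}$. The variable $\psi(s_i)$ is Gaussian. By Jensen's inequality, the limiting risk is

$$\mathbb E\log\sum_s\bar\mu(s)e^{\psi(s)}-\mathbb E\psi(s_i)\le\log\mathbb Ee^{\psi(s_i)}-\mathbb E\psi(s_i)=\frac{\sigma^2}2\sum_{t\le n}u_k(t)^2 .$$

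Summing over agents and averaging over ages gives

$$\limsup_{R,i\to\infty}J_i\le\sigma^2U/2=\varepsilon/2.\tag{7}$$

**Step 4: reduction to a Gaussian problem.** Let $\rho_n=\mathbb E\max_a\sum_s\bar\mu(s)r(s,a)$ at age $n$, with $\rho_0=0$. The optimal centralized one-step reward tends to $\sum_nq(1-q)^n\rho_n$. Given age $n$, no policy earns more than $\rho_n$, since only the last $n$ vector readings carry information about the cell.

Fix $n\in[n_0,2n_0]$. Let $\alpha_k\in\mathbb R^n$ be the unit vector along $(1+u_k(t))_{t\le n}$. Let $\theta$ be the angle between $\alpha_1$ and $\alpha_2$, and put $\delta=\|\alpha_1-n^{-1/2}\mathbf 1\|$.

Geometric decay of the $u_k(t)$ gives $\delta\to0$ and $\theta\to0$ as $n\to\infty$. It also shows that the two unnormalized vectors have squared norms $n+O(1)$ and Gram determinant $nW+O(1)$. Hence $n\theta^2\to W$.

Put $m=\sigma\sqrt n$ and $b=\theta\sqrt N$. As $N\varepsilon\to0$,

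$$\frac mb\le\frac{1+o(1)}{128},\qquad b^2\le(256+o(1))\sqrt{\chi N\varepsilon},$$

uniformly in $N$ and $n$. Choose $\varepsilon_C$ so small that

$$0<b\le\tfrac15,\qquad m\le\tfrac b{100},\qquad\delta\le0.003,\qquad\sum_{n_0\le n\le2n_0}q(1-q)^n\ge0.2 .\tag{8}$$

The last condition can be met because the sum tends to $e^{-1}-e^{-2}$.

For $k=1,2$, the limit in (6) is a *surjective* affine function of the differentiated noises. Indeed, $\alpha_1,\alpha_2$ are linearly independent, and so are columns 1 and 2 of $C$. Apply Lemma 3 of Appendix D conditionally on all the other variables. It follows that, given age $n$, the law of $(s_i,x_1,x_2,y_1,y_2)$ converges in total variation. Rewards therefore converge uniformly over all decision rules.

In the limit, $(y_1,y_2)$ is independent of $(s_i,x_1,x_2)$. It can be fixed at a best value, as can any private randomization. It thus suffices to bound the reward of deterministic rules $f(X)$ and $f'(Y)$, where

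$$X=\sum_t\alpha_1(t)v_{i+1-t},\qquad Y=\sum_t\alpha_2(t)v_{i+1-t}.$$

We identify a set of cells with its indicator vector.

**Step 5: the reward gap.** Put $Z=n^{-1/2}\sum_tv_{i+1-t}$. Let $\mathbb P_0$ be the law under which the readings are pure noise. Relative to it, the readings in cell $s$ have density $e^{mZ_s-m^2/2}$. This differs from $1+mZ_s$ by $(e^{m^2}-1-m^2)^{1/2}\le m^2$ in $L^2(\mathbb P_0)$.

With $p=\mathbb P_0(f(X)\ne f'(Y))$, the reward is therefore at most

$$\frac{1-p}2+\frac mN\,\mathbb E_0\big[\mathbf 1\{f(X)=f'(Y)\}\langle f(X),Z\rangle\big]+m^2 .$$

By Cauchy–Schwarz, replacing $Z$ by $X$ changes the expectation by at most $N\delta$. Removing the indicator then changes it by at most $N\sqrt p$. Lemma 2 and (8) now bound the reward by

$$\frac12-\frac p2+5m\sqrt{p/b}+m\delta+m^2\le\frac12+\frac{25m^2}{2b}+m\delta+m^2\le\frac12+0.13\,m .$$

The center can pair the cells and keep the one with larger $Z_s$ in each pair. Writing $\Phi$ for the standard normal distribution function, this gives $\rho_n\ge\Phi(m/\sqrt2)\ge\frac12+0.28\,m$.

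The gap at these ages is thus at least $0.15\,m$, where $m\ge\sigma\sqrt{n_0}=(\chi N\varepsilon)^{1/4}/16$. At all other ages it is nonnegative. Since actions do not affect the state, $\mathbb E\,g(\mu_i,a_i)$ is exactly the one-step reward gap. By (8),

$$\liminf_{R,i\to\infty}\ \inf_\pi\mathbb E\,g(\mu_i,a_i)\ge\frac{0.2\cdot0.15}{16}(\chi N\varepsilon)^{1/4}>10^{-3}(\chi N\varepsilon)^{1/4}.$$

Fix a sufficiently large $R$. This inequality, (7) and (3) prove the theorem. ∎

### C. Proof of Theorem 3

The more probable of two cells has probability at least $1/2$. Under alternating actions, $\mathbb Es_i$ is an alternating sum with decreasing terms, so $|\mathbb Es_i|\le\sigma/2$. This proves part 2, and also shows that $(1-\gamma)V\ge1/2$.

Below, $O(\sigma^j)$ denotes a bound in each fixed moment norm, for small $\sigma$, uniformly in time and in the policy.

**Step 1: belief dynamics.** Let $x_{k,i}$ and $z_{k,i}$ be the log-odds of $\mu_{k,i}$ and $\eta_{k,i}$. Erasures are uninformative, so we record them as $\xi=0$. Then $\xi_{k,i}=\nu_{k,i}+O(\sigma)$, and (2) becomes

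$$x_i=C(z_i+\sigma\xi_i/4),\qquad z_{k,i+1}=\varphi_{\bar a_i}(x_{k,i}),\qquad\tanh\frac{\varphi_a(x)}2=(1-\sigma)\tanh\frac x2-\frac{\sigma a}2 .$$

The derivative of $\varphi_a$ is a difference of two logistic functions, so $|\varphi_a'|\le1$ and $|\varphi_a''|\le1/4$. For small $\sigma$ we also have

$$|\varphi_a(x)-x|\le2\sigma(1+e^{|x|}),\qquad|\varphi_a(x)|\le\max\{|x|-\sigma,2\}.\tag{9}$$

The first bound holds because prediction mixes the belief with another distribution at weight $\sigma$. For the second, let $x\ge2$. Prediction lowers $\tanh(x/2)$ by at least $\sigma(\tanh1-\frac12)>0.26\sigma$, whereas replacing $x$ by $x-\sigma$ lowers it by less than $0.22\sigma$. Monotonicity and symmetry cover the other values of $x$.

By (9), the variable $B_i=(\max_k|x_{k,i}|-2)^+/\sigma$ satisfies

$$B_i\le(B_{i-1}-1)^++(|\nu_{1,i}|+|\nu_{2,i}|+\sigma)/4,\qquad B_{-1}=0 .$$

Since $\mathbb Ee^{|\nu|/4}<1.24$, this gives $\mathbb Ee^{B_i}\le2+(2/e)\mathbb Ee^{B_{i-1}}$. Hence $e^{|x_{k,i}|}=O(1)$. Moreover, $C$ halves the difference between the agents and $\varphi_a$ does not increase it. So $x_{1,i}-x_{2,i}$ and $z_{1,i}-z_{2,i}$ are $O(\sigma)$.

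Put $w_i=(z_{1,i}+z_{2,i})/2$ and $v_i=\tanh(w_i/2)$. The bounds above give $w_{i+1}-w_i=O(\sigma)$. Taylor expansion gives

$$v_{i+1}-v_i=-\sigma\Big(v_i+\frac{\bar a_i}2\Big)+\frac\sigma{16}(1-v_i^2)(\nu_{1,i}+\nu_{2,i})+O(\sigma^2).\tag{10}$$

The mean of the centralized prediction $\eta_i$ satisfies the same recursion. Its difference from $v_i$ contracts by $1-\sigma$ at each step, and is driven by martingale increments of size $O(\sigma)$ and errors of size $O(\sigma^2)$. The difference therefore has $L^2$ norm $O(\sqrt\sigma)$.

Let $m_i$ and $m_{k,i}$ be the means of $\mu_i$ and $\mu_{k,i}$. It follows that $m_i-v_i$ and $m_i-m_{k,i}$ have $L^2$ norm $O(\sqrt\sigma)$. The chi-square bound

$$D_{\rm KL}(\mu_i\|\mu_{k,i})\le\frac{(m_i-m_{k,i})^2}{1-m_{k,i}^2}\le2|m_i-m_{k,i}|\,e^{|x_{k,i}|}$$

and Cauchy–Schwarz now prove part 1.

**Step 2: miscoordination is costly.** Let $\langle\cdot\rangle$ denote expectation averaged over $0\le i<n$, for any $n\ge\sigma^{-2}$. Put $p=\langle\mathbf 1\{a_1\ne a_2\}\rangle$. The reward equals $(\bar a^2+\bar as)/2$, and $\mathbb E\bar a_is_i=\mathbb E\bar a_im_i$. Thus

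$$\langle r\rangle=\tfrac12\big(1-p+\langle\bar av\rangle\big)+O(\sqrt\sigma).\tag{11}$$

Telescoping $v_{i+1}^2-v_i^2$ and using (10) gives $\langle v(v+\bar a/2)\rangle=O(\sigma)$. Hence $\langle\bar av\rangle\le O(\sigma)$, and

$$\langle r\rangle\le\tfrac12(1-p)+O(\sqrt\sigma).\tag{12}$$

**Step 3: stationary agents that coordinate miss the target.** Fix a stationary policy, and let $\bar\pi(x)$ be the mean action of agent 1 at log-odds $x$. Let $\mathcal G_i$ contain everything before the noise of time $i$ is drawn, including $s_i$.

Given $\mathcal G_i$, erasures have probability $O(\sigma)$. Apart from them, $(x_{1,i},x_{2,i})$ is Gaussian with correlation $3/5$. Its first coordinate is $o_i+\sigma G$, where $G\sim\mathcal N(0,10/256)$ and $o_i=w_i+O(\sigma)$ is $\mathcal G_i$-measurable. Define

$$u(x)=\mathbb E\,\bar\pi(x+\sigma G),\qquad u_i=u(o_i),$$

and define $u_i'$ in the same way for agent 2.

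Gebelein's inequality [23] states that functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$. Together with Cauchy–Schwarz, it gives

$$\mathbb E[a_{1,i}a_{2,i}|\mathcal G_i]\le u_iu_i'+\tfrac35\sqrt{(1-u_i^2)(1-u_i'^2)}+O(\sigma)\le1-\tfrac8{25}(1-u_i^2)+O(\sigma).$$

We have $\langle a_1a_2\rangle=1-2p$ and $\mathbb E[a_{1,i}|\mathcal G_i]=u_i+O(\sigma)$. Therefore

$$\langle1-u_i^2\rangle=O(p+\sigma),\qquad\langle(\bar a_i-u_i)^2\rangle=O(p+\sigma).\tag{13}$$

A Gaussian change of measure and Cauchy–Schwarz give

$$|u(x+\sigma t)-u(x)|\le e^{13t^2}\sqrt{1-u(x)^2}.$$

Consider the potential $\Psi(w)=\int_0^wu(x)\,d\tanh(x/2)$, which satisfies $|\Psi|\le1$. Stationarity ensures that the same potential applies at every time. Put $\Gamma_i=(|w_i-o_i|+|w_{i+1}-w_i|)/\sigma=O(1)$. For every $L\ge1$,

$$\big|\Psi(w_{i+1})-\Psi(w_i)-u_i(v_{i+1}-v_i)\big|\le\sigma\Gamma_i\Big(e^{13L^2}\sqrt{1-u_i^2}+2\cdot\mathbf 1\{\Gamma_i>L\}\Big).$$

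Average this inequality. The potential telescopes, and the noise term in (10) is orthogonal to $u_i$. Using (13) and $\mathbb E\,\Gamma_i\mathbf 1\{\Gamma_i>L\}\le\mathbb E\Gamma_i^2/L$, we get

$$|\langle u_i(v_i+\bar a_i/2)\rangle|\le c\big(e^{13L^2}\sqrt{p+\sigma}+1/L\big)$$

for an absolute constant $c$. By (13) we may replace $u_i$ by $\bar a_i$, after enlarging $c$. Since $\langle\bar a^2\rangle=1-p$, there is an absolute constant $c'$ with

$$\langle\bar av\rangle\le-\tfrac12+c'\big(e^{13L^2}\sqrt{p+\sigma}+1/L\big).$$

Choose $L$, and then $p_0>0$, so that the right side is at most $-1/4$ whenever $p,\sigma\le p_0$. If $p\le p_0$, then (11) gives $\langle r\rangle\le3/8+O(\sqrt\sigma)$. If $p>p_0$, we use (12). In both cases, for small $\sigma$,

$$\langle r\rangle\le\tfrac12-c_0,\qquad c_0=\min\{1/16,\,p_0/4\}.$$

Finally, average the first expression in (3) over its starting time, and use $(1-\gamma)V\ge1/2$. This gives $\Delta\ge c_0$. ∎

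### D. Auxiliary Results

**Lemma 2 (Agreement limits responsiveness).** *Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^N$ with $\mathbb EXY^{\mathsf T}=(\cos\theta)I$, where $0<b=\theta\sqrt N\le1/2$. Let $f,f'$ be measurable maps into $\mathbb R^N$ with $\|f\|\le\sqrt N$, and put $p=\mathbb P(f(X)\ne f'(Y))$. Then*

$$\mathbb E\langle f(X),X\rangle\le3N\sqrt{2p/b}.$$

*Proof.* Let $X'$ be an independent copy of $X$, and put $X_\phi=X\cos\phi+X'\sin\phi$. Choose an even $j$ such that $\Theta=j\theta\in[N^{-1/2},2N^{-1/2}]$. Apply $f$ and $f'$ alternately along $X_0,X_\theta,\dots,X_{j\theta}$. By a union bound, the event $\mathcal E=\{f(X)=f(X_\Theta)\}$ fails with probability $p'\le jp\le2p/b$.

The pair $(X,X_\Theta)$ is exchangeable, so

$$\mathbb E\,\mathbf 1_{\mathcal E}\langle f(X),X\rangle=\mathbb E\,\mathbf 1_{\mathcal E}\langle f(X),X_\Theta\rangle .$$

Expand $X_\Theta$ and use $\mathbb E\langle f(X),X'\rangle=0$. This gives

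$$\mathbb E\,\mathbf 1_{\mathcal E}\langle f(X),X\rangle=-\cot(\Theta/2)\,\mathbb E\,\mathbf 1_{\mathcal E^c}\langle f(X),X'\rangle\le\frac2\Theta\sqrt{Np'}\le2N\sqrt{p'} .$$

By Cauchy–Schwarz, the contribution of $\mathcal E^c$ to $\mathbb E\langle f(X),X\rangle$ is at most $N\sqrt{p'}$. ∎

**Lemma 3 (Smooth perturbations).** *Let $G$ be a standard Gaussian vector and $A$ a surjective affine map. If measurable maps $F_j$ converge to $A$ in $C^1$ on every ball, then the law of $F_j(G)$ converges to that of $A(G)$ in total variation.*

*Proof.* Let $A^+$ be a right inverse of the linear part of $A$. Then $F_j=A\circ\Psi_j$, where $\Psi_j=\mathrm{id}+A^+(F_j-A)$. On a fixed ball, $\Psi_j$ is eventually injective, its Jacobian tends to the identity, and its image eventually contains any given interior point. By the change-of-variables formula, the image of the Gaussian measure restricted to the ball has a density that converges to the Gaussian density inside the ball. Apply Scheffé's lemma and let the ball grow. Then $\Psi_j(G)$ converges to $G$ in total variation, and applying $A$ preserves this convergence. ∎

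## REFERENCES

[1] M. Kayaalp, F. Ghadieh, and A. H. Sayed, "Policy evaluation in decentralized POMDPs with belief sharing," arXiv:2302.04151, 2023.

[2] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[3] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, 1989.

[4] D. Monderer and D. Samet, "Approximating common knowledge with common beliefs," *Games and Economic Behavior*, 1989.

[5] C. Pawlowitsch, S. Schrott, and D. Toneian, "Delta-epsilon-common knowledge and quantitative agreement theorems," arXiv:2606.11902, 2026.

[6] I. Hogeboom-Burr and S. Yüksel, "Continuity properties of value functions in information structures for zero-sum and general games and stochastic teams," arXiv:2109.11035, 2021.

[7] F. Gensbittel, M. Pęski, and J. Renault, "Value-based distance between information structures," arXiv:2109.06656, 2021.

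[8] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Transactions on Automatic Control*, 2013.

[9] H. Kao and V. Subramanian, "Common information based approximate state representations in multi-agent reinforcement learning," *Proc. AISTATS*, 2022.

[10] T. Kundu, M. Rafaeli, and V. Indelman, "Multi-robot communication-aware cooperative belief space planning with inconsistent beliefs: An action-consistent approach," *Proc. IROS*, 2024.

[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *Proc. STOC*, 2022.

[12] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," *Proc. STOC*, 2023.

[13] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," *Proc. FOCS*, 2024.

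[14] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM*, 2002.

[15] T. Holenstein, "Parallel repetition: Simplifications and the no-signaling case," *Proc. STOC*, 2007.

[16] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, "Rounding parallel repetitions of unique games," *Proc. FOCS*, 2008.

[17] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, 2005.

[18] D. Samet, "Iterated expectations and common priors," *Games and Economic Behavior*, 1998.

[19] S. Morris and H. S. Shin, "Social value of public information," *American Economic Review*, 2002.

[20] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Annals of Probability*, 2015.

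[21] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geometric and Functional Analysis*, 1992.

[22] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Proc. CCC*, 2012.

[23] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *ZAMM*, 1941.
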